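# Cancellation-Aware Channel Allocation with Latent Clusters: A Square-Root-Logarithmic Law for Type 2 Regret

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user of priority $D$ should be served at the mean reward of the $D$-th best of $N$ channels. Type 1 regret adds up the absolute errors of this service, while Type 2 regret takes the absolute value of their sum. The second has so far been bounded through the first, which gives $O(\ln n)$ after $n$ slots. We show that for $1<D<N$ its true order is $\sqrt{\ln n}$, and we find the constant. With exponential-family rewards, a latent cluster of $m$ locations costs $(1+o(1))\sqrt{2mV\ln n/\pi}$, where $V$ is the value of an explicit linear program. One policy attains this without knowing the clusters, the mobility law or the horizon, and no consistent policy does better outside a null set of means. Ignorance of the clusters therefore costs exactly a factor $\sqrt m$. The same policy has bounded Type 2 regret when the expectation is taken before the absolute value, and it has the least Type 1 regret compatible with sublogarithmic Type 2 regret.**

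***Index Terms*—Channel allocation, Prioritized access, Latent bandits, Type 2 regret, Asymptotic optimality.**

## I. Introduction

In a network with service tiers, a base station (BS) does not give every user the best channel. A user of rank $D$ is entitled to the $D$-th best one, and serving it either better or worse is an error. The channel qualities must be learned. They also depend on the user's location, and the BS does not know which locations form a *cluster* with the same qualities.

Zhou et al. [1] study this problem with two criteria that go back to Gai and Krishnamachari [2]. Type 1 regret charges each slot separately. Type 2 regret compares the total service with the total entitlement. Both papers note that Type 2 is at most Type 1 and prove one logarithmic bound for the two. This leaves a question: *how small can Type 2 regret actually be?*

Exploration cannot be avoided: even for Type 2 regret, every channel must be tried a logarithmic number of times at every location. However, a trial of a worse channel can be repaid with a better one. What remains is the BS's uncertainty about how much it owes. Our contributions make this precise.

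1) For one known cluster and arbitrary rewards in $[0,1]$, a short compensation phase gives Type 2 regret at most $5\sqrt{N\ln n}/\delta+2N+1$, where $\delta$ is the smallest gap to the target (Theorem 1).
2) For unknown clusters, an anytime policy has Type 2 regret asymptotic to $\sqrt{2mV\ln n/\pi}$ on each cluster of $m$ locations. Each location bears a $1/m$ share, and the expected signed error stays bounded (Theorem 2).
3) The rate and the constant are optimal among consistent policies, under every prior density and at almost every mean vector (Theorem 3). The accompanying Type 1 regret is also the least possible (Corollary 1).

Section II reviews earlier work and Section III sets up the model. Sections IV, V and VI prove the three contributions in order, and Section VII concludes.

## II. Related Works

The rule we use to select a channel of given rank is SL($K$) of [2], extended to contexts and clusters as SCB($D$) in [1]. Their $O(\ln n)$ bounds are the best Type 2 bounds we know of, and we know of no earlier lower bound for $1<D<N$. Recent work on prioritized players [3] studies regret trade-offs between users, also at the logarithmic scale.

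For the best arm, logarithmic regret is necessary by Lai and Robbins [4], whose change of measure we adapt in Lemma 4. Bounded regret is possible given the optimal mean and a lower bound on the gap [5]; we assume neither. Fan and Glynn [6] prove that the regret of UCB and Thompson sampling fluctuates on the scale $\sqrt{\ln n}$ around a logarithmic mean. That result describes two algorithms. Here the logarithmic term is removed, and the fluctuation is minimized over all consistent policies.

Latent clusters are studied in [7], [8] and recently [9], with the goal of playing the best arm. Grouping by the distance between estimates, as we do, is standard there.

We also borrow Kullback–Leibler confidence intervals from [10] and the tracking of a plug-in linear program from [11]. Steering a cumulative payoff towards a target goes back to Blackwell [12]. Our lower bound follows Le Cam's Bayesian approach to superefficiency [13], and Remark 3 uses Hodges' example (see [14, Ch. 8]).

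## III. System Model

There are $N$ channels, a finite set $\mathcal S$ of locations and a rank $D$. Unless stated otherwise, $1<D<N$. In slot $t$ the BS sees the location $s_t$, allocates a channel $i_t$, and observes a fresh reward $r_t$ with mean $\mu_{s_t,i_t}$. A *cluster* is a maximal set of locations with the same mean vector $\mu_s$. We hold the quality-of-experience context of [1] fixed.

Throughout, $C$ and $\beta$ denote large and small positive constants. They may depend on the instance and change from line to line, but they are never random.

The process $(s_t)$ is independent of the reward noise and of the policy's randomization. For every location $s$ and every block of $b$ consecutive slots, we assume

$$\Pr(\text{the block does not visit } s)\le Ce^{-\beta b}.\tag{1}$$

This covers i.i.d. arrivals with full support and all irreducible Markov chains.

For a mean vector $x$, let $d(x)$ be the channel with the $D$-th largest mean, and let $\Delta_i(x)=x_i-x_{d(x)}$ be the *signed* gap. Let $T_{s,i}(n)$ count the allocations of $i$ at $s$ in the first $n$ slots. The *balance* at $s$ is

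$$B_s(n)=\sum_i\Delta_i(\mu_s)T_{s,i}(n).$$

- *Type 1 regret* is $\mathcal R^1(s;n)=\mathbb E\sum_i|\Delta_i(\mu_s)|\,T_{s,i}(n)$.
- *Type 2 regret* is $\mathcal R^2(s;n)=\mathbb E|B_s(n)|$. For a cluster $c$ it is $\mathcal R^2(c;n)=\mathbb E|B_c(n)|$, where $B_c=\sum_{s\in c}B_s$.

These are the expected values of the quantities in [1, (2)–(3)]. The Type 2 regret of [2] is the smaller quantity $|\mathbb EB_s(n)|$, which we also treat.

**Rewards.** In Sections V and VI the rewards belong to a known one-parameter exponential family with densities $e^{\eta r-\psi(\eta)}$. We index it by the mean, which ranges over an open interval $I$. The variance $v(\cdot)$ is smooth and positive, and the divergence is

$$\mathrm{kl}(x,y)=\int_x^y\frac{z-x}{v(z)}\,dz.\tag{2}$$

If $u$ rewards have average $\bar x\in I$, their likelihood at mean $y$ is proportional to $e^{-u\,\mathrm{kl}(\bar x,y)}$. Under the mean $y$, Chernoff's bound gives

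$$\Pr\big(\bar x\in I,\ u\,\mathrm{kl}(\bar x,y)>f\big)\le2e^{-f}.\tag{3}$$

Call $x\in I^N$ *regular* if its coordinates are distinct and the ratios $v(x_i)/\Delta_i(x)$, $i\ne d(x)$, are distinct. For Bernoulli, Gaussian and Poisson rewards, the first condition implies the second. In general, for fixed $x_i\ne x_j$, the two ratios agree for at most one value of $x_{d(x)}$. Hence the set $\Theta$ of regular vectors is open and has full measure in $I^N$. An instance is regular if every $\mu_s\in\Theta$.

**The constant.** For $x\in\Theta$ and $d=d(x)$, define

$$V(x)=\min\Big\{\sum_{i\ne d}v(x_i)a_i:\ \ a_i\ge\frac1{\mathrm{kl}(x_i,x_d)},\ \ \sum_{i\ne d}a_i\Delta_i(x)=0\Big\}.\tag{4}$$

This is the least variance of an allocation that explores enough and is balanced. To solve it, put

$$A_\pm(x)=\sum_{i:\ \pm\Delta_i(x)>0}\frac{|\Delta_i(x)|}{\mathrm{kl}(x_i,x_d)}.$$

Start with every $a_i$ at its lower limit. On the side with the smaller of $A_+$ and $A_-$, take the channel $j$ that minimizes $v(x_j)/|\Delta_j|$, and add $|A_+-A_-|/|\Delta_j|$ to $a_j$. This is the cheapest way to restore the balance, so it gives the minimizer $w(x)$. The map $w$ is positive and locally Lipschitz on $\Theta$, and

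$$\sum_{i\ne d}w_i(x)\Delta_i(x)=0,\qquad\sum_{i\ne d}w_i(x)|\Delta_i(x)|=2\max(A_+,A_-).\tag{5}$$

For example, take three unit-variance Gaussian channels and $D=2$, with gaps of sizes $a\le b$. Then $V=2/a^2+2/(ab)$.

## IV. Type 2 Regret within a Known Cluster

In this section all slots belong to one cluster $c$, the horizon $n$ is known, and the reward distributions on $[0,1]$ are arbitrary. Write $d$ for the target channel and $\theta$ for its mean. Assume $\delta=\min_{i\ne d}|\Delta_i|>0$.

### A. The Compensation Algorithm

Given an interval with endpoints $L_i\le U_i$ for each channel, the *rank rule* of [1], [2] forms the set $\mathcal O$ of the $D$ channels with the largest $U_i$. It allocates the member of $\mathcal O$ with the smallest $L_i$.

> **Algorithm 1: Rank selection with compensation**
>
> 1. For $\lceil n/2\rceil$ slots, use the rank rule. A channel with $u$ rewards of average $\bar x$ has the interval $\bar x\pm\sqrt{\ln n/u}$, or the whole line if $u=0$.
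> 2. Let $\hat d$ be the most used channel and $\hat\theta$ its average reward. Let $\mathcal O$ be the set formed when $\hat d$ was last allocated. Set $\Lambda=\sum_{t:\,i_t\ne\hat d}(r_t-\hat\theta)$.
> 3. If $\Lambda>0$, pick $j\notin\mathcal O$. If $\Lambda<0$, pick $j\in\mathcal O\setminus\{\hat d\}$. Allocate $j$ repeatedly, adding $r_t-\hat\theta$ to $\Lambda$ each time, until $\Lambda$ reaches or crosses zero.
> 4. Allocate $\hat d$ in all remaining slots.

### B. Regret Analysis

**Lemma 1.** If every interval contains its channel's mean, the channel $i$ chosen by the rank rule satisfies $L_i\le\theta\le U_i$.

*Proof:* At least $D$ channels have $U_j\ge\theta$, so all members of $\mathcal O$ do. At most $D-1$ means exceed $\theta$, so some member of $\mathcal O$ has $L_j\le\theta$. ∎

**Theorem 1.** If $n\ge3$ and $n\ge100N\ln n/\delta^2$, then Algorithm 1 satisfies

$$\mathcal R^2(c;n)\le\frac{5\sqrt{N\ln n}}{\delta}+2N+1 .$$

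*Proof:* Put $\ell=\ln n$. Let $\mathcal E$ be the event that, for every channel and every $u\le n$, the average of its first $u$ rewards is within $\sqrt{\ell/u}$ of its mean. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le2N/n$. Since $|B_c(n)|\le n$, the event $\mathcal E^c$ contributes at most $2N$. We now work on $\mathcal E$.

By Lemma 1, step 1 uses each $i\ne d$ at most $4\ell/\Delta_i^2+1\le5\ell/\Delta_i^2$ times. These counts total at most $n/20$. Hence $\hat d=d$, and $d$ is used at least $0.45n$ times.

At the last of these uses, the radius for $d$ is at most $\sqrt{\ell/(0.4n)}\le\delta/10$, so its interval lies within $\theta\pm\delta/5$. The other members of $\mathcal O$ have means at least $L_d$, hence above $\theta$. Channels outside $\mathcal O$ have means at most $U_d$, hence below $\theta$. So $\Delta_j$ has the sign opposite to the initial $\Lambda$. Also $|\hat\theta-\theta|\le\delta/10$.

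A channel $i\ne d$ used $u$ times contributes to $\Lambda$ an amount within $\sqrt{u\ell}+u\delta/10$ of $u\Delta_i$. For $i\ne j$ this amount has size at most $8\ell/\delta$. For $i=j$ and $u\ge16(N-2)\ell/\delta^2$, it has the sign of $\Delta_j$ and size greater than $u\delta/2\ge8(N-2)\ell/\delta$. Step 3 has therefore stopped by then. Thus the number $T$ of slots not given to $d$ satisfies

$$T\le F:=21N\ell/\delta^2\le0.21n .$$

In particular, step 3 ends before the horizon, and it ends with $|\Lambda|\le1$.

Let $\xi$ be the sum of the centered rewards in the first $\lfloor F\rfloor$ slots not given to $d$, or in all such slots if there are fewer. Let $\zeta$ be the sum of the centered rewards of $d$ in step 1. Both are martingale sums, so $\mathbb E\xi^2\le F/4$ and $\mathbb E\zeta^2\le n/4$. On $\mathcal E$,

$$B_c(n)=\Lambda-\xi+T(\hat\theta-\theta),\qquad|\hat\theta-\theta|\le\frac{|\zeta|}{0.45n}.$$

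Therefore $\mathbb E[|B_c(n)|;\mathcal E]\le1+\sqrt F/2+F/(0.9\sqrt n)\le1+1.01\sqrt F$. Finally, $1.01\sqrt{21}<5$. ∎

## V. Type 2 Regret with Unknown Clusters

We now drop the knowledge of the horizon and of the clusters, and aim for the exact constant.

### A. The Agnostic Balancing Algorithm

The policy explores through designated slots, called *probes*, whose numbers follow the solution of (4). Every location does its own exploration. Data are pooled across locations only to decide the proportions.

Let $n_k=\lceil e^{k^3}\rceil$ and $H_k=(k+3)^3$. *Epoch* $k\ge0$ consists of the slots $n_k\le t<n_{k+1}$. For such $t$, put $\lambda_t=(t-n_k)/(n_{k+1}-n_k)$. Let $P_{s,i}(t)$ count the probes of $i$ at $s$ before slot $t$. Vector norms are maximum norms.

> **Algorithm 2: Balanced probing with unknown clusters**
>
> Set $Q^{-1}=Q^0=0$. At the start of epoch $k\ge1$, for each location $s$:
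>
> 1. Let $\hat x_s^k$ be the vector of average *probe* rewards at $s$, with 0 for an unprobed channel.
> 2. Let $\tilde x_s^k$ be the average of those $\hat x_{s'}^k$ with $\|\hat x_{s'}^k-\hat x_s^k\|\le1/k$.
> 3. If $\tilde x_s^k\notin\Theta$, set $Q_{s,i}^k=k$ for all $i$. Otherwise set $Q^k_{s,i}=k^6$ for $i=d(\tilde x_s^k)$. For the other channels, let $Q_{s,i}^k$ be $H_kw_i(\tilde x_s^k)$ clipped to $[k,k^6]$.
>
> In slot $t$ of epoch $k$, the *quotas* are $q_{s,i}(t)=(1-\lambda_t)Q_{s,i}^{k-1}+\lambda_tQ_{s,i}^k$. With $s=s_t$:
>
> 4. If $P_{s,i}(t)<q_{s,i}(t)$ for some $i$, probe the first such channel.
> 5. Otherwise use the rank rule. A channel with $u$ rewards at $s$ (probes or not), of average $\bar x$, has the interval
> $$\{y\in I:\ u\,\mathrm{kl}(\bar x,y)\le(k+1)^3+2\ln(k+1)+2\ln u\}.$$
> If $u=0$ or $\bar x\notin I$, its interval is $I$.

### B. Regret Analysis

Fix a regular instance. As usual, we read the probe rewards of each pair $(s,i)$ from its own i.i.d. sequence, independently across pairs. Let $M_{s,i}(u)$ be the centered sum of the first $u$ terms. The successive rewards of $(s,i)$, probes or not, also form an i.i.d. sequence.

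Let $u_0$ be the least positive integer such that, for all $u\ge u_0$, the $u$-term average of each of these $2N|\mathcal S|$ sequences is within $u^{-2/5}$ of its mean. A violation at $u$ has probability at most $Ce^{-\beta u^{1/5}}$, so $u_0$ has finite moments of all orders.

**Lemma 2.** There is a random integer $K\ge u_0$, with finite moments of all orders, such that the following hold for all $k\ge K$ and all $s$, with $d=d(\mu_s)$.

(a) Step 2 pools exactly the cluster of $s$, and $\|\tilde x_s^k-\mu_s\|\le Ck^{-6/5}$.

(b) The vector $\tilde x_s^k$ lies in a fixed closed ball around $\mu_s$, contained in $\Theta$, on which $d(\cdot)$ is constant and $w$ is Lipschitz. Moreover $Q_{s,d}^k=k^6$, and for $i\ne d$,
$$Q_{s,i}^k=H_kw_i(\tilde x_s^k)=H_kw_i(\mu_s)+O(k^{9/5}).$$

(c) $|P_{s,i}(t)-q_{s,i}(t)|\le1$ for all $i$ and all $t$ in epoch $k$.

*Proof:* By (1), the probability that some block of $k^4$ slots before $n_{k+1}$ misses a location is at most $Cn_{k+1}e^{-\beta k^4}$. Let $K_0\ge u_0$ be the least integer such that this happens for no $k\ge K_0$. Then $K_0$ has all moments. Below, $k\ge K_0+C$, and $C$ is enlarged finitely many times.

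*Tracking.* Step 4 always ensures

$$P_{s,i}(t)\le1+\max_{t'\le t}q_{s,i}(t').\tag{6}$$

So at most $N(k^6+1)$ probes occur at $s$ by the end of epoch $k$. For $t$ in epoch $k$, the preceding $k^4(N(k^6+1)+1)$ slots therefore contain a visit $t'$ to $s$ that is not a probe. These slots lie in epochs $k-1$ and $k$, where a quota moves by at most $k^6/(n_k-n_{k-1})$ per slot. Hence

$$P_{s,i}(t)\ge P_{s,i}(t')\ge q_{s,i}(t')\ge q_{s,i}(t)-1.\tag{7}$$

*Estimation.* By (7), $P_{s,i}(n_k)\ge Q^{k-1}_{s,i}-1\ge k-2\ge u_0$. Thus $\|\tilde x_s^k-\mu_s\|\le(k-2)^{-2/5}+1/k$, which puts $\tilde x_s^k$ in a ball as in (b). The clipping is then inactive, and every $Q_{s,i}^k\ge\beta k^3$.

One epoch later, (7) gives $P_{s,i}(n_k)\ge\beta k^3$, so $\|\hat x_s^k-\mu_s\|\le Ck^{-6/5}$. This error is $o(1/k)$, while distinct clusters are a fixed distance apart. Parts (a) and (b) follow.

*Monotonicity.* Since $H_k-H_{k-1}\ge3k^2$, part (b) shows that the quotas are nondecreasing from epoch $K_0+C$ on. Earlier quotas are at most $(K_0+C)^6$, and the quotas in epoch $k$ are at least $\beta k^3$. Take $K=C'K_0^2$ with $C'$ a large integer. For $k\ge K$, the maximum in (6) is attained at $t'=t$. With (7), this gives (c). ∎

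The next lemma shows that the probes supply all the exploration the rank rule needs.

**Lemma 3.** The total number of slots in which step 5 allocates a channel other than $d(\mu_{s_t})$ has finite expectation.

*Proof:* Call epoch $k$ *faulty* if, for some $s,i,u$, its interval built from the first $u$ rewards of $(s,i)$ misses $\mu_{s,i}$. By (3), this has probability at most $C(k+1)^{-2}e^{-(k+1)^3}$. The epoch has at most $e^{(k+1)^3}$ slots. So the expected number of slots in faulty epochs is finite.

Suppose that, in a non-faulty epoch $k$, step 5 allocates $i\ne d=d(\mu_s)$ at $s$ after $u$ earlier rewards of $(s,i)$. Put $\kappa=\mathrm{kl}(\mu_{s,i},\mu_{s,d})$. By Lemma 1, the interval of $i$ contains $\mu_{s,d}$. If $u\ge u_0+C$, this implies $\kappa u-Cu^{3/5}\le(k+1)^3+2\ln(k+1)$. In all cases, then,

$$u\le\max\{u_0+C,\ (k+1)^3/\kappa+C(k+1)^{9/5}\}.\tag{8}$$

For $k>K$, Lemma 2 and $w_i\ge1/\kappa$ give

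$$u\ge Q_{s,i}^{k-1}-1\ge(k+2)^3/\kappa-Ck^{9/5}.$$

This contradicts (8) once $k\ge K+C$. Each such allocation increases $u$, so by (8) there are at most $CK^3$ of them. ∎

**Theorem 2.** Run Algorithm 2 on a regular instance. Let $c$ be a cluster with $m$ locations and mean vector $x$, and let $s\in c$. Then, as $n\to\infty$:

(a) $\displaystyle\mathcal R^2(c;n)\sim\sqrt{\frac{2mV(x)\ln n}{\pi}}$ and $\displaystyle\mathcal R^2(s;n)\sim\sqrt{\frac{2V(x)\ln n}{\pi m}}$;

(b) $|\mathbb EB_s(n)|=O(1)$;

(c) $\mathcal R^1(s;n)\sim2\max(A_+(x),A_-(x))\ln n$.

*Proof:* Let $n$ lie in a late epoch $k$, so that $\ln n\sim k^3$, and put $d=d(x)$. Write $O_1(a)$ for a random variable whose expected absolute value is at most $Ca$.

Let $\mathcal G=\{K\le k-2\}$. Since $K$ has all moments, the Cauchy–Schwarz inequality shows that a variable with $L^2$ norm polynomial in $k$ contributes only $O_1(1)$ outside $\mathcal G$. This applies to the quotas, to the probe counts by (6), and to the variables $G_k,Z_k,Z_k^*$ below.

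*Step 1: reduction to quotas.* Lemmas 2(c) and 3 give $T_{s,i}(n)=q_{s,i}(n)+O_1(1)$ for $i\ne d$. By Lemma 2(b), $\mathbb ET_{s,i}(n)=w_i(x)k^3+O(k^2)$, and (5) gives (c). Also, with $G_k=\sum_{i\ne d}\Delta_i(x)Q_{s,i}^k$,

$$B_s(n)=(1-\lambda_n)G_{k-1}+\lambda_nG_k+O_1(1).\tag{9}$$

*Step 2: the planned imbalance is reward noise.* Work on $\mathcal G$. For $j\in\{k-1,k\}$, the error $e^j=\tilde x_s^j-x$ is the same at all locations of $c$, and

$$e_i^j=\frac1m\sum_{s'\in c}\frac{M_{s',i}(P_{s',i}(n_j))}{P_{s',i}(n_j)}.\tag{10}$$

The counts here lie in $[\beta k^3,Ck^3]$ for $i\ne d$, and in $[\beta k^6,k^6]$ for $i=d$. Put

$$Y=1+k^{-3/2}\max_{s'\in c,\ i\ne d,\ u\le Ck^3}|M_{s',i}(u)|+k^{-3}\max_{s'\in c,\ u\le k^6}|M_{s',d}(u)|.$$

Doob's inequality gives $\mathbb EY^2\le C$. By (10), $\|e^j\|\le CYk^{-3/2}$ and $|e_d^k|\le CYk^{-3}$.

The plan is balanced at the estimated means. Applying the first identity of (5) at $x+e^k$ therefore gives

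$$G_k=-H_k\sum_{i\ne d}w_i(x+e^k)\,(e_i^k-e_d^k).\tag{11}$$

The terms containing $e_d^k$ total $O(Y)$. For $i\ne d$ we have $P_{s',i}(n_k)=H_{k-1}w_i(x+e^{k-1})+O(1)$. Since $w$ is Lipschitz,

$$\frac{H_{k-1}w_i(x+e^k)}{P_{s',i}(n_k)}=1+O(Yk^{-3/2}).$$

Now substitute (10) into (11). Each sum $M_{s',i}$ with $i\ne d$ has size at most $Yk^{3/2}$, so replacing the last ratio by 1 costs $O(Y^2)$. Hence

$$G_k=-\frac{H_k}{mH_{k-1}}Z_k+O_1(1),\qquad Z_k=\sum_{s'\in c}\sum_{i\ne d}M_{s',i}(P_{s',i}(n_k)).\tag{12}$$

*Step 3: the mean.* The variable $Z_k$ adds the centered rewards of the probe slots $t<n_k$ with $s_t\in c$ and $i_t\ne d$. Whether a slot is included is decided before its reward is drawn. Thus $\mathbb EZ_k=0$, and $\mathbb EZ_k^2\le Ck^6$ by (6). Since $\lambda_n$ is deterministic, (9) and (12), used at $k-1$ and $k$, give (b).

*Step 4: the fluctuation.* Let

$$Z_k^*=\sum_{s'\in c}\sum_{i\ne d}M_{s',i}(\lfloor w_i(x)k^3\rfloor).$$

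On $\mathcal G$, the counts in $Z_{k-1}$ and $Z_k$ are within $Ck^2$ of $w_i(x)k^3$. Doob's inequality on this window shows that both variables equal $Z_k^*+O_1(k)$. Also $H_k/H_{k-1}=1+O(1/k)$ and $Z_k^*=O_1(k^{3/2})$. So (9) and (12) give

$$B_s(n)=-Z_k^*/m+O_1(k),\qquad B_c(n)=-Z_k^*+O_1(k).$$

By the central limit theorem, $Z_k^*/k^{3/2}$ tends in law to a centered normal variable with variance $m\sum_{i\ne d}w_i(x)v(x_i)=mV(x)$. Its second moments are bounded, so $\mathbb E|Z_k^*|/k^{3/2}\to\sqrt{2mV(x)/\pi}$. This proves (a). ∎

**Remark 1.** For arbitrary rewards in $[0,1]$ with distinct means at each location, run Algorithm 2 with the Gaussian family of variance $1/4$. Hoeffding's inequality replaces (3), and the limiting variance in Step 4 is at most $mV(x)$. So (b) and (c) still hold, and (a) holds as an upper bound.

## VI. Lower Bounds for Consistent Policies

Call a policy *consistent* if $\mathcal R^2(c;n)=o(n^\alpha)$ for every $\alpha>0$ and every cluster of every regular instance. Nothing is assumed about its Type 1 regret. Algorithm 2 is consistent. Write $\ell=\ln n$.

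### A. Every Location Must Explore

**Lemma 4.** Let $1\le D\le N$. Fix a consistent policy, a regular instance, a location $s$ and a channel $i\ne d=d(\mu_s)$. Put $\kappa=\mathrm{kl}(\mu_{s,i},\mu_{s,d})$. For every $\epsilon\in(0,1)$,

$$\Pr\big(T_{s,i}(n)<(1-\epsilon)\ell/\kappa\big)\to0 .$$

*Proof:* Change the single mean $\mu_{s,i}$ to a value $y$ just on the other side of $\mu_{s,d}$. Channel $i$ then has rank $D$ at $s$. For all but finitely many such $y$, the new instance is regular and $\{s\}$ is one of its clusters. The balance of that cluster is

$$B^y=\sum_{j\ne i}(\mu_{s,j}-y)\,T_{s,j}(n).$$

Choose two such values $y_1\ne y_2$, both satisfying $(1-\epsilon)\,\mathrm{kl}(\mu_{s,i},y)<(1-\epsilon/2)\kappa$. Let $E$ be the event that:

- $T_{s,i}(n)<(1-\epsilon)\ell/\kappa$;
- $s$ is visited at least $n/(2\ell^2)$ times;
- the log-likelihood ratio of the true instance to each alternative is at most $(1-\epsilon/2)\ell$.

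The second condition holds with probability tending to one, by (1). Each log-likelihood ratio is the sum of the first $T_{s,i}(n)$ terms of an i.i.d. sequence with mean $\mathrm{kl}(\mu_{s,i},y)$. By the strong law, applied to the running maximum of these sums, the probability that the first condition holds and the third fails tends to zero. It remains to show $\Pr(E)\to0$.

On $E$, for large $n$,

$$|B^{y_1}-B^{y_2}|=|y_1-y_2|\sum_{j\ne i}T_{s,j}(n)\ge2\beta n/\ell^2 .$$

So $E$ is the union of the two events $E_y=E\cap\{|B^y|\ge\beta n/\ell^2\}$, $y\in\{y_1,y_2\}$. By a change of measure, the Type 2 regret of $\{s\}$ under the alternative $y$ is at least

$$\frac{\beta n}{\ell^2}\,n^{-1+\epsilon/2}\Pr(E_y).$$

Consistency forces $\Pr(E_y)\to0$. ∎

**Corollary 1.** For $1\le D\le N$, every consistent policy satisfies, on every regular instance,

$$\liminf_{n\to\infty}\frac{\mathcal R^1(s;n)+\mathcal R^2(s;n)}{\ln n}\ge2\max(A_+(\mu_s),A_-(\mu_s)).$$

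*Proof:* Let $W_\pm=\sum_{i:\,\pm\Delta_i>0}|\Delta_i|T_{s,i}(n)$. The numerator is the expectation of $W_++W_-+|W_+-W_-|=2\max(W_+,W_-)$. Apply Lemma 4. ∎

Thus Theorem 2(c) is optimal among consistent policies with $\mathcal R^2(s;n)=o(\ln n)$. For $D\in\{1,N\}$ the two regrets coincide and must be logarithmic, so the restriction $1<D<N$ is necessary.

### B. The Balance Cannot Be Known

A policy that samples a channel more often learns its mean better, but the remaining error is multiplied by a larger count. The next proof shows that the second effect dominates.

**Theorem 3.** Let $1<D<N$. Fix a consistent policy, a set $c$ of $m$ locations, and regular means outside $c$. Let $\mathcal R_x^2(c;n)=\mathbb E_x|B_c(n)|$, where all locations of $c$ have mean vector $x\in\Theta$. For every probability density $p$ on $\Theta$,

$$\liminf_{n\to\infty}\int\frac{\mathcal R_x^2(c;n)}{\sqrt{\ln n}}\,p(x)\,dx\ \ge\int\sqrt{\frac{2mV(x)}\pi}\,p(x)\,dx.\tag{13}$$

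Moreover, for almost every $x\in\Theta$,

$$\limsup_{n\to\infty}\frac{\mathcal R_x^2(c;n)}{\sqrt{\ln n}}\ge\sqrt{\frac{2mV(x)}\pi}.\tag{14}$$

By the triangle inequality, both bounds also hold for $\sum_{s\in c}\mathcal R^2_x(s;n)$.

*Proof:* Fix $\tau>0$ and let $g$ be standard normal. Define

$$\phi(b)=\mathbb E\min(\sqrt b\,|g|,\tau),\qquad\rho_n(x)=\mathbb E_x\min(|B_c(n)|/\sqrt\ell,\ \tau),$$

with $\rho_n=0$ outside $\Theta$. Let $\bar\rho_{n,h}(z)$ be the average of $\rho_n$ over the cube $\Gamma=\{x:\|x-z\|\le h\}$. Steps 1–3 show that, for each $z\in\Theta$,

$$\liminf_{h\to0}\ \liminf_{n\to\infty}\ \bar\rho_{n,h}(z)\ge\phi(mV(z)).\tag{15}$$

*Step 1: allocations of low variance are unbalanced.* Put $d=d(z)$, let $i$ range over the other channels, and fix $0<\epsilon<\min(1,V(z))$. For $\eta\in(0,1)$, consider the conditions

$$a_i\ge\frac{1-\eta}{\mathrm{kl}(z_i,z_d)}\ \text{ for all } i,\tag{16}$$

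$$\sum_iv(z_i)a_i\le V(z)-\epsilon.\tag{17}$$

The vectors satisfying both are bounded, uniformly in $\eta$. For some small $\eta$, they all have $|\sum_ia_i\Delta_i(z)|\ge2\eta$. Otherwise a limit point as $\eta\to0$ would be feasible in (4) with value below $V(z)$.

Fix this $\eta$. Take $h$ so small that $\Gamma\subset\Theta$ and the following hold for all $x\in\Gamma$:

- $d(x)=d$ and $v(x_i)\ge(1-\epsilon)v(z_i)$;
- $(1-\eta/2)/\mathrm{kl}(x_i,x_d)\ge(1-\eta)/\mathrm{kl}(z_i,z_d)$;
- $|\sum_ia_i\Delta_i(x)|\ge\eta$ whenever (16) and (17) hold.

*Step 2: the posterior law of the balance.* Draw the mean vector $X$ uniformly from $\Gamma$ and run the policy for $n$ slots. Let $T_i=\sum_{s\in c}T_{s,i}(n)$, let $\bar x_i$ be the average of these $T_i$ rewards, and put $a_i=T_i/(m\ell)$.

Let $\mathcal A_n$ be the event that (16) holds and $|\bar x_i-z_i|\le h-\ell^{-1/4}$ for all $i$. It is determined by the history. By Lemma 4 and the strong law, its probability tends to one at every interior point of $\Gamma$. Hence $\Pr(\mathcal A_n)\to1$.

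The policy and the mobility contribute likelihood factors that do not involve $X$. So, given a history in $\mathcal A_n$, all coordinates of $X$ are independent, and $X_i$ has density proportional to $e^{-T_i\mathrm{kl}(\bar x_i,\cdot)}$ on $[z_i-h,z_i+h]$.

Change variables to $y=\sqrt{T_i/v(\bar x_i)}\,(X_i-\bar x_i)$. Since $T_i\ge\beta\ell$, the range of $y$ contains $[-\beta\ell^{1/4},\beta\ell^{1/4}]$. By (2), the unnormalized density is at most $e^{-\beta y^2}$, and it tends to $e^{-y^2/2}$ for each $y$, uniformly over histories in $\mathcal A_n$. By dominated convergence, the law of $y$ tends to the standard normal law in total variation, with the same uniformity.

Now condition on $X_d$ as well, and write

$$B_c(n)=\sum_iT_i(X_i-\bar x_i)+\sum_iT_i(\bar x_i-X_d).$$

The second sum is fixed by the conditioning. So on $\mathcal A_n$, the conditional law of $B_c(n)/\sqrt\ell$ is within $o(1)$ in total variation of a normal law with variance $m\sum_ia_iv(\bar x_i)$.

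*Step 3: two cases.* Take a history in $\mathcal A_n$. If (17) holds, then $|B_c(n)|\ge\eta m\ell$ by Step 1, and the truncated loss equals $\tau$ for large $n$.

If (17) fails, the variance in Step 2 is at least $b=m(1-\epsilon)(V(z)-\epsilon)$. Shifting a centered normal variable makes its absolute value stochastically larger. So the conditional expected truncated loss is at least $\phi(b)-o(1)$.

Since $\tau\ge\phi(b)$, the two cases give $\liminf_n\bar\rho_{n,h}(z)\ge\phi(b)$ for all small $h$. Letting $\epsilon\to0$ proves (15).

*Step 4: removing the cubes.* Let $p_h$ be the moving average of $p$ over cubes of radius $h$. Then $\|p-p_h\|_{L^1}\to0$ as $h\to0$, and

$$\int\rho_n\,p\ \ge\int\bar\rho_{n,h}\,p-\tau\|p-p_h\|_{L^1}.$$

Apply Fatou's lemma first in $n$ and then in $h$. By (15),

$$\liminf_n\int\rho_n\,p\ \ge\int\phi(mV)\,p.\tag{18}$$

We have $\rho_n(x)\le\mathcal R_x^2(c;n)/\sqrt\ell$, and $\phi(b)$ increases to $\sqrt{2b/\pi}$ as $\tau\to\infty$. This gives (13).

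Finally, take $p$ uniform on any set $A\subset\Theta$ of finite positive measure. Since $\rho_n\le\tau$, the reverse Fatou lemma and (18) give $\int_A\limsup_n\rho_n\ge\int_A\phi(mV)$. Hence $\limsup_n\rho_n\ge\phi(mV)$ almost everywhere. Letting $\tau\to\infty$ through the integers gives (14). ∎

**Remark 2 (the price of latent clusters).** If the clusters are known, each can be merged into one location, and (1) still holds. Theorems 2 and 3 with $m=1$ then give the optimal cluster regret $\sigma_n=\sqrt{2V\ln n/\pi}$. With unknown clusters the optimum is $\sqrt m\,\sigma_n$.

Learning the clusters is still useful. If step 2 of Algorithm 2 is replaced by $\tilde x_s^k=\hat x_s^k$, the same proof gives regret asymptotic to $\sigma_n$ at each location, compared with $\sigma_n/\sqrt m$ under pooling. By Lemma 4, this gain does not come from exploring less. It comes from knowing more accurately what the exploration cost.

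**Remark 3 (the null set is necessary).** Fix $z\in\Theta$, and modify Algorithm 2 by replacing $\tilde x_s^k$ with $z$ whenever $\|\tilde x_s^k-z\|\le1/k$. Lemmas 2 and 3 keep their proofs, with one more term $1/k$ in the first estimation bound. At a cluster with mean $z$ we get $G_k=0$ for $k\ge K$, so (9) gives bounded Type 2 regret. At other clusters the replacement stops from epoch $K$ on, and Theorem 2 is unchanged. Hence (14) cannot be extended to every $x$.

## VII. Conclusion and Future Work

For intermediate ranks, Type 2 regret has order $\sqrt{\ln n}$, whereas Type 1 regret must be logarithmic. The optimal constant is set by the least variance of a balanced exploration plan, and a latent cluster of $m$ locations multiplies it by $\sqrt m$. In the original sense of [2], Type 2 regret can be kept bounded.

Algorithm 2 uses very long epochs and is designed for the limit. Our only explicit finite-time guarantee is Theorem 1, and we report no experiments. Open problems include attaining the sharp constant with a simple index rule, finding the constant when several channels tie at rank $D$, and allowing compensation slots to collide with other users.
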